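# A Short Proof of the Eigen-Error Bound for In-Network PCA with Many Monitors

Claude

*Autonomous unpublished manuscript*

**Abstract—** Theorem 1 of Huang et al. (INFOCOM 2007) asserts that filtering $m$ samples at each of $n$ monitors moves the covariance eigenvalues by at most an explicit tolerance $\epsilon$, with probability $1-o(m^{-3})$. The statement needs a correction. If boundedness of the filtering errors counts among its hypotheses, the errors must vanish and the theorem is trivially true. Otherwise it is false. We give a short proof of a corrected theorem with the same tolerance and the same probability. For fixed true data, it requires that the effective number of monitors, $r=\sum_i\sigma_i^2/\max_i\sigma_i^2$, be at least $400\ln m$, where the $\sigma_i^2$ are the error variances. If the filtered data are fixed instead, their total variance must also be at least that of the errors. The condition on $r$ is necessary up to its constant. The proof rests on one second-moment calculation and on the fact that a square root makes the perturbation norm Lipschitz.

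## I. INTRODUCTION

In the anomaly detector of Huang et al. [1], monitors withhold small updates from a coordinator, which runs Principal Component Analysis (PCA) on the resulting inexact data. Theorem 1 of [1] says how much filtering is compatible with a given error in the eigenvalues. We look for a short proof of that theorem.

**Our Contributions.** With all the hypotheses of [1] in force, including bounded errors, the theorem holds with probability one, but only because the errors are then zero (Proposition 1). Under the two numbered assumptions of [1] alone, it fails for every fixed number of monitors (Proposition 5). *A non-degenerate proof of the unrestricted statement is therefore impossible, and we do not claim one.*

Our main result is Theorem 4. For $m\ge4$ and arbitrary fixed true data, the original tolerance is exceeded with probability at most $2e^{-r/128}$. The same holds for fixed filtered data whose total variance is at least that of the errors. This gives the stated $o(m^{-3})$ once $r\ge400\ln m$, whereas that rate can fail whenever $r\le5\ln m$. Theorem 4 also supplies a replacement tolerance that needs neither added condition.

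**Prior Work.** The proof of Theorem 1 is deferred in [1] to a technical report; see also [2]. The reduction to the Frobenius norm of the covariance perturbation is due to those authors, and we keep it. As we recall their argument, it splits the perturbation into three matrices and estimates each, using the moment formulas of Böttcher and Grudsky [3] for radially symmetric vectors. We have not been able to recheck the report, and we use none of its results. We know of no later proof. Measuring a random perturbation by its mean squared Frobenius norm goes back to Stewart [4].

Closest to our tail estimate is the work of Koltchinskii and Lounici [5] on the operator-norm error of a centered Gaussian sample covariance. They bound the local Lipschitz constant of the error in terms of the error itself, and then apply a cutoff. We use the same self-bounding property, but take a square root, a familiar device for self-bounded quantities. The resulting proof needs no cutoff, no spherical moment formulas and no variance calculation for the perturbation norm.

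## II. PROBLEM DESCRIPTION AND BACKGROUND

Throughout, $m\ge4$. The true data form an $m\times n$ matrix $Y$, and the coordinator holds $\hat Y=Y-W$. Let $\lambda_i$ and $\hat\lambda_i$ be the decreasingly ordered eigenvalues of $\frac1mY^TY$ and $\frac1m\hat Y^T\hat Y$. Put
$$\epsilon^*=\Big(\frac1n\sum_i(\hat\lambda_i-\lambda_i)^2\Big)^{1/2},\qquad \bar\lambda=\frac1n\sum_i\hat\lambda_i .$$
The numbered assumptions of [1] are as follows.

- **(A1)** The columns $W_1,\dots,W_n$ are independent, and each is radially symmetric: when nonzero, its direction is uniform on the sphere.
- **(A2)** The entries of $W_i$ are i.i.d. with mean $0$ and variance $\sigma_i^2$.

Write $S=\sum_i\sigma_i^2$ and $Q=\sum_i\sigma_i^4$. Theorem 1 of [1] asserts that $\Pr[\epsilon^*>\epsilon]=o(m^{-3})$, where
$$\epsilon=2\sqrt{\frac{\bar\lambda S}{m}}+\sqrt{\Big(\frac1m+\frac1n\Big)Q}.\tag{1}$$

The statement does not say which data matrix is held fixed as $W$ varies, so we treat both choices. In **Model T**, the true matrix $Y$ is deterministic, and (1) uses the realized $\bar\lambda$. In **Model C**, the coordinator's matrix $\hat Y$ is deterministic.

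**The Error Distribution.** Just before stating (A1) and (A2), the authors of [1] note that filtering confines the entries of $W_i$ to an interval $[-\delta_i,\delta_i]$. The three properties together are degenerate.

**Proposition 1.** *Under (A1) and (A2), the entries of $W$ are independent, and those in column $i$ have law $N(0,\sigma_i^2)$. If they are also bounded, then $\epsilon^*=0\le\epsilon$ almost surely.*

*Proof.* Letac's form of Maxwell's theorem [6] states that if three or more independent real random variables form a vector with uniformly distributed direction, then each is normal. Apply it to each column with $\sigma_i>0$. A bounded centered normal variable is zero. ∎

This proves the literal statement. From now on we assume only (A1) and (A2), with $\sigma:=\max_i\sigma_i>0$.

**Two Standard Tools.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{op}$ for the operator norm.

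1) *Hoffman–Wielandt inequality* [7]. For real symmetric $A,B$ with decreasingly ordered eigenvalues, $\sum_i(\lambda_i(A)-\lambda_i(B))^2\le\|A-B\|^2$.

2) *Gaussian concentration and Poincaré inequalities* [8, Theorems 5.6 and 3.20]. Let $W$ have independent normal entries with variances at most $\sigma^2$. If $f$ is 1-Lipschitz for $\|\cdot\|$, then for $u>0$,
$$\Pr[f(W)>\mathbb Ef(W)+u]\le e^{-u^2/(2\sigma^2)},\qquad \operatorname{Var}f(W)\le\sigma^2.\tag{2}$$

## III. OUR APPROACH

Let $X$ be the deterministic one of $Y,\hat Y$, and let $Z$ be the other. Since $W$ and $-W$ have the same law, we may write $Z=X+W$ in both models.

| Symbol | Meaning |
|---|---|
| $X_i,\ W_i$ | Columns of $X$ and $W$ |
| $r=S/\sigma^2$ | Effective number of monitors; $1\le r\le n$ |
| $D=\Vert Z^TZ-X^TX\Vert$ | Size of the perturbation |
| $b=\sqrt{m(m+n)Q}$ | Second term of (1), multiplied by $m\sqrt n$ |

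*TABLE I. Notation.*

The Hoffman–Wielandt inequality and the identity $\|\hat Y\|^2=mn\bar\lambda$ give
$$m\sqrt n\,\epsilon^*\le D,\qquad m\sqrt n\,\epsilon=b+2\sqrt S\,\|\hat Y\|.\tag{3}$$

Step 1 shows that the typical size of $D$ involves a coefficient close to $\sqrt2$ where (3) allows $2$. Step 2 shows that, for large $r$, the gap between these coefficients absorbs the fluctuations.

## IV. PROOF OF THE EIGEN-ERROR BOUND

### A. Step 1: From error variances to the mean perturbation

**Lemma 2.** *We have $\mathbb ED^2\le\nu^2$, where*
$$\nu:=\Big(m^2Q+(S+\sigma^2)\big(mS+2\|X\|^2\big)\Big)^{1/2}.$$

*Proof.* For $i\ne j$, entry $(i,j)$ of $Z^TZ-X^TX$ is $X_i^TW_j+W_i^TX_j+W_i^TW_j$. Entry $(i,i)$ is $2X_i^TW_i+\|W_i\|^2$. In each case the summands are orthogonal in $L^2$, by independence and symmetry. The second moments are therefore
$$\sigma_j^2\|X_i\|^2+\sigma_i^2\|X_j\|^2+m\sigma_i^2\sigma_j^2\qquad\text{and}\qquad4\sigma_i^2\|X_i\|^2+m(m+2)\sigma_i^4.$$
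Summing over all entries,
$$\mathbb ED^2=m^2Q+mS^2+mQ+2\sum_i(S+\sigma_i^2)\|X_i\|^2.\tag{4}$$
Now use $\sigma_i\le\sigma$ and $Q\le\sigma^2S$. ∎

### B. Step 2: From the mean perturbation to eigen-error

The function $D$ grows quadratically in $W$, so (2) does not apply to it directly. A square root removes this obstacle.

**Lemma 3.** *The function $F(W)=\sqrt{D+\|X\|_{op}^2}$ is 1-Lipschitz.*

*Proof.* First, $\|Z\|_{op}^2=\|Z^TZ\|_{op}\le\|X\|_{op}^2+D=F(W)^2$. Replacing $W$ by $W+H$ adds $Z^TH+H^TZ+H^TH$ to $Z^TZ$. Hence
$$F(W+H)^2\le F(W)^2+2\|Z\|_{op}\|H\|+\|H\|^2\le\big(F(W)+\|H\|\big)^2.$$
Take square roots, and exchange $W$ and $W+H$ for the reverse bound. ∎

**Theorem 4.** *Assume (A1), (A2), $m\ge4$ and $\sigma>0$.*

*(a) In either model, for every $u>0$, with probability at least $1-e^{-u^2/(2\sigma^2)}$,*
$$m\sqrt n\,\epsilon^*\le\nu+2u\sqrt{\nu+\|X\|_{op}^2}+u^2.\tag{5}$$

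*(b) In Model T, and in Model C provided $n\bar\lambda\ge S$, the tolerance (1) satisfies*
$$\Pr[\epsilon^*>\epsilon]\le2e^{-r/128}.$$
*If also $r\ge400\ln m$, this is at most $2m^{-25/8}=o(m^{-3})$.*

*Proof.* (a) Jensen's inequality and Lemma 2 give $\mathbb EF\le\sqrt{\nu+\|X\|_{op}^2}$. By Lemma 3 and (2), $F\le\sqrt{\nu+\|X\|_{op}^2}+u$ with the stated probability. Square this and use (3).

(b) We may assume $r\ge80$, since otherwise the bound exceeds $1$. Put $\rho=(\mathbb E\|\hat Y\|^2)^{1/2}$. Then $\rho^2=\|X\|^2+mS$ in Model T, and $\rho^2=\|X\|^2=mn\bar\lambda$ in Model C. In both cases
$$\|X\|^2\le\rho^2,\qquad mS\le\rho^2.$$
Using $S^2\le nQ$ in the first line below and $Q\le S^2/r$ in the second, we get
$$\nu^2\le b^2+(2+3/r)S\rho^2\le\big(b+1.43\sqrt S\rho\big)^2,$$
$$\nu^2\le\Big(\frac1r+\frac{3(1+1/r)}m\Big)\rho^4\le\rho^4.$$
Take $u=\sqrt S/8$, so that $u\le\rho/16$. By (a), except with probability $e^{-r/128}$,
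$$m\sqrt n\,\epsilon^*\le b+1.43\sqrt S\rho+\big(2\sqrt2+\tfrac1{16}\big)u\rho\le b+1.8\sqrt S\rho.$$

By (3), it now suffices that $\|\hat Y\|\ge0.9\rho$. In Model C, $\|\hat Y\|=\rho$. In Model T, apply (2) to the 1-Lipschitz function $-\|X+W\|$. Since $\sigma^2\le\rho^2/(mr)$, the variance bound gives $\mathbb E\|\hat Y\|\ge\sqrt{\rho^2-\sigma^2}\ge0.99\rho$. The tail bound then gives $\|\hat Y\|\ge0.99\rho-u\ge0.9\rho$, except with probability $e^{-r/128}$. A union bound finishes the proof. ∎

**Homogeneous Variances.** If all $\sigma_i$ are equal, then $r=n$, and the condition on $r$ reads $n\ge400\ln m$. It holds for all large $m$ if $n$ grows like any positive power of $m$.

**Few Monitors.** Taking $u=\sigma\sqrt{7\ln m}$ in (5) gives a tolerance with failure probability at most $m^{-7/2}$, for all $n$, $X$ and variances. This is the form that applies to the 41-link network studied in [1], where part (b) gives no information.

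**Uniform Errors.** One slack rule in [1] takes the entries of $W$ to be independent and uniform on $[-\delta_i,\delta_i]$, which violates (A1). Our proof covers this case too. Such an entry has the law of $\delta_i(2\Phi(g)-1)$, where $g$ is standard normal with distribution function $\Phi$. This map has Lipschitz constant $\sqrt{6/\pi}\,\sigma_i$, so (2) holds with $\sigma$ redefined as $\sqrt{6/\pi}\max_i\sigma_i$. In (4), the term $mQ$ becomes $-mQ/5$, so Lemma 2 persists. Theorem 4 therefore holds with the new $\sigma$ and with $r=S/\sigma^2$.

For uniform errors in Model C, the modified identity (4) also gives $\mathbb ED^2\le b^2+4S\|\hat Y\|^2$. Hence $\mathbb E(\epsilon^*)^2\le\epsilon^2$ there, with no condition on $r$ or $\bar\lambda$.

## V. EVALUATION

We now show that neither added hypothesis can simply be dropped. Below, $g$ is standard normal.

### A. Number of monitors vs. failure probability

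**Proposition 5.** *Assume (A1) and (A2). Fix $m\ge4$, $n$, and variances that are not all zero. In either model there is a matrix $X$ with zero column means and $\|X\|^2\ge mS$ such that*
$$\Pr[\epsilon^*>\epsilon]\ge\tfrac12\Pr[g>\sqrt r].$$

*Proof.* Say $\sigma_1=\sigma$. Let $v$ be a unit vector whose entries sum to zero. Take $X_1=\tau v$ with $\tau>0$, and let the other columns vanish. Then $g=v^TW_1/\sigma$ is standard normal.

The top eigenvalue of $X^TX$ is $\tau^2$. That of $Z^TZ$ is at least $\|\tau v+W_1\|^2\ge\tau^2+2\tau\sigma g$. Thus, using (3),
$$m\sqrt n\,\epsilon^*\ge2\tau\sigma g,\qquad m\sqrt n\,\epsilon\le b+2\sqrt S\,(\tau+\|W\|).$$
At every outcome with $g>\sqrt S/\sigma=\sqrt r$, we therefore have $\epsilon^*>\epsilon$ for all large $\tau$. Fatou's lemma gives $\liminf_{\tau\to\infty}\Pr[\epsilon^*>\epsilon]\ge\Pr[g>\sqrt r]$. Choose $\tau$ large. ∎

Since $r\le n$, for fixed $n$ the failure probability need not even tend to zero. If $r\le5\ln m$, the lower bound is at least a constant times $m^{-5/2}/\sqrt{\ln m}$, which is not $o(m^{-3})$.

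Failure also occurs with bounded data. In Model C, take $n=1$, $\sigma=1$, $m$ even and $X=(1,-1,\dots,1,-1)^T$. Then $\epsilon=1+2/\sqrt m+O(1/m)$. Also, $\epsilon^*$ is the absolute value of an average of $m$ i.i.d. terms distributed as $2g+g^2$, with mean $1$ and variance $6$. By the central limit theorem,
$$\Pr[\epsilon^*>\epsilon]\to\Pr[g>2/\sqrt6]\approx0.21.$$
For uniform errors of variance $1$, the number $6$ becomes $24/5$ and the limit is still positive. So keeping boundedness and discarding radial symmetry does not rescue the unrestricted statement either.

### B. Signal strength in Model C

Take $\hat Y=0$, all $\sigma_i=1$, and $n=\lceil400\ln m\rceil$. Then $\epsilon=\sqrt{1+n/m}\le1+n/(2m)$, while
$$\epsilon^*\ge\frac1n\sum_i\lambda_i=\frac{\|W\|^2}{mn}.$$
The last quantity is asymptotically normal with mean $1$ and standard deviation $\sqrt{2/(mn)}$. Since $n/m=o(1/\sqrt{mn})$, we get $\liminf_m\Pr[\epsilon^*>\epsilon]\ge1/2$. Model C thus needs some lower bound on $\bar\lambda$, although we do not claim that $n\bar\lambda\ge S$ is the weakest one.

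## VI. CONCLUSION

Theorem 1 of [1] is degenerate if its errors are bounded, and false under (A1) and (A2) alone. Its exact tolerance and probability are valid when $r\ge400\ln m$, with the further condition $n\bar\lambda\ge S$ in Model C. They follow from an entrywise second-moment calculation and Gaussian concentration for the Lipschitz function $\sqrt{D+\|X\|_{op}^2}$. The logarithmic condition on $r$ has the right order. We have not optimized its constant.
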